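\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{A One-Step Proof of the Heterogeneity-aware Rates\\ for Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of decentralized SGD depends on how well the mixing matrix averages the local gradients. \citet{dandi} made this precise with convergence rates for non-convex, convex and strongly convex objectives. We give a short, self-contained proof of their theorem. Instead of following the consensus distance through time, we examine a single step taken at a random time. That step can hardly reduce the mean-square consensus distance, and one triangle inequality then bounds it. There is no recursion to solve and no coupled Lyapunov function to design, and one calculation gives all three rates. The bound in terms of the noise at the optimum uses convexity of the sample losses, as the original proof does implicitly. We show that this hypothesis cannot simply be dropped, and we prove a corrected bound that holds without it.
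\end{abstract}

\section{Introduction}

In decentralized learning, a group of nodes trains a common model without a server. The basic method is decentralized SGD \citep[D-SGD,][]{lian}, in which every node takes a stochastic gradient step on its own data and then averages with its neighbors. When the nodes hold different data, their gradients pull them apart. \citet{dandi} showed that only the part of this disagreement that survives one round of mixing matters. They call it the \emph{relative heterogeneity}.

Their proof follows the usual plan of the field. One recursion tracks the progress of the average iterate, and another tracks the consensus distance, the spread of the nodes around their average. Two things make this plan long: (i) the recursions feed into each other, so they have to be unrolled and summed, or merged with carefully chosen weights, and (ii) convex and non-convex objectives are treated separately.

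We avoid both. The theorem concerns a weighted average over time, which is an expectation at a random time $\tau$. We draw $\tau$ \emph{before} making any estimate. Since the nodes start in agreement, their mean-square spread at time $\tau+1$ is, up to a factor close to one, at least their spread at time $\tau$. But mixing contracts the spread. The spread must therefore be small enough for one gradient step to restore what mixing removes. This is an inequality between numbers rather than sequences.

This paper contributes the following.
\begin{enumerate}
\item A complete proof of the main theorem of \citet{dandi}, with explicit constants, from one step of the algorithm. It imports only two textbook inequalities for smooth functions.
\item A common treatment of the three function classes, with one consensus estimate, one descent estimate and one formula for the stepsize.
\item An example showing that a hypothesis left implicit in the strongly convex case cannot be omitted, together with the rate that holds in its absence.
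\end{enumerate}

\section{Related Work}

\citet{koloskova} established rates of the present form under the classical heterogeneity measure, in a framework that also allows local updates. They use separate descent lemmas and consensus recursions for the convex and non-convex cases, a summation lemma for slowly varying weights, and several lemmas for tuning the stepsize. \citet{dandi} refine the consensus recursion, unroll it, and import the descent and tuning lemmas. We keep their key observation, that the mixing matrix should stay attached to the gradients.

\citet{lebars} independently analyzed a similar quantity, the neighborhood heterogeneity. They also use two descent lemmas. They assume a uniform bound that combines noise and heterogeneity, and their theorem has no strongly convex case. \citet{huang} avoid unrolling through a Lyapunov function that adds a tuned multiple of the consensus distance to the distance from the optimum. They treat convex objectives under the classical measure. \citet{larsson} give an elementary analysis by contraction mappings and root-mean-square estimates, which is specific to strongly convex objectives. \citet{takezawa} sharpen the noise term for a fixed symmetric mixing matrix, again under the classical measure.

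Our ingredients have precedents. Randomly sampled iterates are used by \citet{ghadimi}, and geometric weights by \citet{stich}. Bounding an error over a whole trajectory in terms of itself appears in \citet{lian}, in the small-gain analysis of gradient tracking by \citet{nedic}, and recently in \citet{patel}. The small-gain analysis is the closest in spirit to ours. The convex half of Lemma~\ref{lem:align} is the inexact-oracle inequality of \citet{devolder}, which \citet{jakovetic} applied to networks. What we add is the reduction of the whole analysis to one step at a random time, normalized so that all three cases coincide.

\section{Setup}

The goal is to minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{\xi_i\sim\mathcal D_i}F_i(x,\xi_i),\qquad x\in\R^d,
\]
where $\E\nabla F_i(x,\xi_i)=\nabla f_i(x)$ and $f^\star=\inf f$ is finite. In the convex cases $x^\star$ is a minimizer of $f$, and $X_\star=x^\star\one^\top$. For $X=[x_1,\dots,x_n]\in\R^{d\times n}$, let $\partial f(X)$ and $\partial F(X,\xi)$ be the matrices with columns $\nabla f_i(x_i)$ and $\nabla F_i(x_i,\xi_i)$. Put $J=\frac1n\one\one^\top$, $\bar X=XJ$ and $\bar x=\frac1nX\one$.

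D-SGD with stepsize $\eta>0$ and starting point $x_0$ is the iteration
\begin{equation}\label{eq:dsgd}
X^{(0)}=x_0\one^\top,\qquad X^{(t+1)}=\bigl(X^{(t)}-\eta\,\partial F(X^{(t)},\xi^{(t)})\bigr)W^{(t)}.
\end{equation}
The samples $\xi_i^{(t)}\sim\mathcal D_i$ and the mixing matrices $W^{(t)}\sim\mathcal W^{(t)}$ are all drawn independently. Mixing matrices are doubly stochastic, so $WJ=JW=J$. They need not be symmetric.

\subsection{Standard Assumptions}

The assumptions and their numbering are those of \citet{dandi}.

\begin{assumption}[$L$-smoothness]\label{a:smooth}
Every $F_i(\cdot,\xi_i)$ has an $L$-Lipschitz gradient, where $L>0$.
\end{assumption}

\begin{assumption}[$\mu$-convexity]\label{a:convex}
For some $\mu\ge0$ and all $i,x,y$,
\[
\langle\nabla f_i(x),x-y\rangle\ge f_i(x)-f_i(y)+\tfrac\mu2\|x-y\|^2 .
\]
\end{assumption}

\begin{assumption}[Bounded Variance]\label{a:var}
The quantity $\frac1n\sum_i\E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2$ is at most $\sigma^2$ for every $x$. In the convex cases, $\sigma_\star^2\le\sigma^2$ bounds it at $x=x^\star$.
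\end{assumption}

\begin{assumption}[Consensus Factor]\label{a:p}
For some $p\in(0,1]$ and all $t$ and $X$,
\[
\E_{W\sim\mathcal W^{(t)}}\|XW-\bar X\|_F^2\le(1-p)\|X-\bar X\|_F^2 .
\]
\end{assumption}

\subsection{Gradient Mixing}

The last assumption measures how far the gradients at a common point are from their mean after they have been mixed once.

\begin{assumption}[Relative Heterogeneity]\label{a:rel}
The quantity $\frac1n\E_{W\sim\mathcal W^{(t)}}\|\partial f(x\one^\top)(W-J)\|_F^2$ is at most $\zeta'^2$ for every $t$ and $x$. In the convex cases, $\zeta_\star'^2\le\zeta'^2$ bounds it at $x=x^\star$ for every $t$.
\end{assumption}

\section{Convergence Result}

Let $F_0=f(x_0)-f^\star$ and $R_0=\|x_0-x^\star\|$. The notation $\cO$ hides absolute constants only. All proofs are in Appendix~\ref{app}.

\begin{theorem}\label{thm}
Suppose that Assumptions~\ref{a:smooth}, \ref{a:var}, \ref{a:p} and~\ref{a:rel} hold, and let $\eps>0$. In each case below there is a stepsize $\eta\le p/(40L)$ for which the guarantee holds as soon as $T+1$ reaches the displayed number of iterations.

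\smallskip\noindent
\textbf{Non-Convex:} $\frac1{T+1}\sum_{t=0}^T\E\|\nabla f(\bar x^{(t)})\|^2\le\eps$ after
\[
\cO\left(\frac{\sigma^2}{n\eps^2}+\frac{\zeta'+\sigma\sqrt p}{p\,\eps^{3/2}}+\frac1{p\eps}\right)\cdot LF_0 .
\]
\textbf{Convex:} Under Assumption~\ref{a:convex}, $\frac1{T+1}\sum_{t=0}^T(\E f(\bar x^{(t)})-f^\star)\le\eps$ after
\[
\cO\left(\frac{s^2}{n\eps^2}+\frac{\sqrt L(\zeta'_\star+s\sqrt p)}{p\,\eps^{3/2}}+\frac L{p\eps}\right)\cdot R_0^2 .
\]
\textbf{Strongly-Convex:} Under Assumption~\ref{a:convex} with $\mu>0$, put $w_t=(1-\eta\mu)^{-(t+1)}$ and $S=\sum_{t=0}^Tw_t$. Then $\sum_{t=0}^T\frac{w_t}{S}(\E f(\bar x^{(t)})-f^\star)+\mu\E\|\bar x^{(T+1)}-x^\star\|^2\le\eps$ after
\[
\cO\left(\frac{s^2}{\mu n\eps}+\frac{\sqrt L(\zeta'_\star+s\sqrt p)}{\mu p\sqrt\eps}+\frac L{\mu p}\right)\cdot\log\left(1+\frac{3\mu R_0^2}{\eps}\right).
\]
One may always take $s=\sigma$. If the sample losses $F_i(\cdot,\xi_i)$ are convex, one may take $s=\sigma_\star$.
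\end{theorem}

\subsection{Discussion}

Let $\delta$ be the root-mean-square consensus distance at the random time. Let $\beta$ and $\nu$ be the corresponding sizes of the gradient mixing error and the noise. The center of the proof is the inequality
\[
(1-\eta L)\,\delta\;\le\;\sqrt{1-p}\,\sqrt{\delta^2+\eta^2\nu^2}+\eta\beta+\eta L\delta .
\]
The same number $\delta$ stands on both sides, so solving a quadratic inequality gives $\delta\le4\eta(\beta+\nu\sqrt p)/p$. This also explains the form of the rates. Noise adds in squares and heterogeneity adds linearly, which is why only the noise gains the factor $\sqrt p$.

This one inequality replaces the consensus recursion and its two Young parameters, the unrolling, the exchange of a double sum, and the check that the weights vary slowly. A Lyapunov argument also avoids unrolling, but it still has to derive the recursion and choose a coupling coefficient. In addition, the two descent lemmas become one, because $(f-f^\star)/L$ and $\frac12\|x-x^\star\|^2$ satisfy the same inequality with the same constants. Choosing $\eta$ from $\eps$ rather than from $T$ removes the tuning lemmas.

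\subsection{Convexity of the Sample Losses}

Since $\zeta'_\star\le\zeta'$ and $\sigma_\star\le\sigma$, Theorem~\ref{thm} gives the three bounds of \citet[Theorem~1]{dandi}. One point needs care. Their strongly convex bound has $\sigma$ in its first term and $\sigma_\star$ in its second. To obtain $\sigma_\star$, their proof applies inequality~\eqref{eq:coco} below, which requires convexity, to the sample losses. \citet[Appendix~A.3]{koloskova} state this requirement, but Assumption~\ref{a:convex} mentions only the $f_i$. We use it for the same purpose. The next result shows that the bound would be false under the listed assumptions alone, and what is true instead.

\begin{proposition}\label{prop}
Suppose that Assumptions~\ref{a:smooth}--\ref{a:rel} hold with $\mu>0$, and allow non-convex sample losses. Put $K=\max\{1,\sqrt{pL/\mu}\}$.
\begin{enumerate}
\item[(i)] For a suitable $\eta\le p/(40L)$, the strongly convex guarantee holds after
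\[
\cO\left(\frac{\sigma^2}{\mu n\eps}+\frac{\sqrt L(\zeta'_\star+\sigma_\star\sqrt p)}{\mu p\sqrt\eps}+\frac{KL}{\mu p}\right)\cdot\log\left(1+\frac{3\mu R_0^2}{\eps}\right)
\]
iterations.
\item[(ii)] The factor $K$ cannot be replaced by a constant or a polylogarithmic factor, however the stepsize $\eta\le p/L$ and the weights $w_t$ are chosen.
\end{enumerate}
\end{proposition}

\section{Conclusion and Future Work}

The heterogeneity-aware rates for D-SGD follow from a single step of the algorithm, observed at a random time. Like the original theorem, our argument requires mixing that contracts in expectation in every round and is independent of the current samples. It would be useful to have an equally short treatment of schedules that contract only over several rounds, and of mixing matrices computed from the current stochastic gradients.

\appendix

\section{Proofs of Main Results}\label{app}

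\subsection{Preliminaries}

We use two standard facts \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}. If $\psi\colon\R^d\to\R$ has an $L$-Lipschitz gradient, then for all $x,y$,
\begin{align}
\psi(y)&\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac L2\|y-x\|^2,\label{eq:smooth}\\
\|\nabla\psi(x)-\nabla\psi(y)\|^2&\le2L\bigl(\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle\bigr)\quad\text{if $\psi$ is convex.}\label{eq:coco}
\end{align}
The functions $f_i$ and $f$ inherit $L$-smoothness from the $F_i$, and so $\mu\le L$.

We define a potential $\phi$, an error $e$ and a heterogeneity level $z$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $\phi(x)$ & $e(x)$ & $z$\\
\midrule
non-convex & $(f(x)-f^\star)/L$ & $\|\nabla f(x)\|^2/(2L)$ & $\zeta'$\\
convex, strongly convex & $\frac12\|x-x^\star\|^2$ & $f(x)-f^\star$ & $\zeta'_\star$\\
\bottomrule
\end{tabular}
\end{center}
We set $\mu=0$ outside the strongly convex case, and $s=\sigma$ in the non-convex case. In both rows $\phi$ is nonnegative and has a $1$-Lipschitz gradient.

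\begin{lemma}\label{lem:align}
For every $X$, the vector $g=\frac1n\sum_i\nabla f_i(x_i)$ satisfies
\[
\langle\nabla\phi(\bar x),g\rangle\ge e(\bar x)+\mu\phi(\bar x)-\tfrac L{2n}\|X-\bar X\|_F^2 .
\]
\end{lemma}

\begin{proof}
In the first row, divide the following by $2L$:
\[
2\langle\nabla f(\bar x),g\rangle\ge\|\nabla f(\bar x)\|^2-\|\nabla f(\bar x)-g\|^2\ge\|\nabla f(\bar x)\|^2-\tfrac{L^2}n\|X-\bar X\|_F^2 .
\]
In the second, write $\bar x-x^\star=(\bar x-x_i)+(x_i-x^\star)$. By \eqref{eq:smooth} and Assumption~\ref{a:convex},
\[
\langle\nabla f_i(x_i),\bar x-x^\star\rangle\ge f_i(\bar x)-f_i(x^\star)-\tfrac L2\|x_i-\bar x\|^2+\tfrac\mu2\|x_i-x^\star\|^2 .
\]
Average over $i$ and apply Jensen's inequality to the last term.
\end{proof}

\subsection{One Step at a Random Time}

Fix $T\ge0$ and $\eta\le p/(40L)$. Put $w_t=(1-\eta\mu)^{-(t+1)}$ and $S=\sum_{t=0}^Tw_t$. Draw $\tau\in\{0,\dots,T\}$ independently of the algorithm, with $\Pr(\tau=t)=w_t/S$. Since $(1-\eta\mu)w_t=w_{t-1}$ and $w_{-1}=1$, any integrable functions $a_t$ of the iterates satisfy the telescoping identity
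\begin{equation}\label{eq:shift}
\E a_{\tau+1}-(1-\eta\mu)\E a_\tau=\frac{w_T\,\E a_{T+1}-\E a_0}{S}.
\end{equation}
Taking $a_t=1$ gives $\eta\mu S=w_T-1$.

From now on $X,\xi,W$ denote $X^{(\tau)},\xi^{(\tau)},W^{(\tau)}$, and $X^+=X^{(\tau+1)}$. For a random $d\times n$ matrix we use the $L^2$ norm $\tn A=(\frac1n\E\|A\|_F^2)^{1/2}$, and for a random vector $\tn a=(\E\|a\|^2)^{1/2}$. The expectations include $\tau$. All norms below are finite, because Assumptions~\ref{a:smooth} and~\ref{a:var} imply that each step of \eqref{eq:dsgd} preserves square integrability.

Given $(\tau,X)$, the variables $\xi_1,\dots,\xi_n,W$ are independent with laws $\mathcal D_1,\dots,\mathcal D_n,\mathcal W^{(\tau)}$. Thus the assumptions apply to this step. In particular, Assumption~\ref{a:p} and $\|A-\bar A\|_F\le\|A\|_F$ give
\begin{equation}\label{eq:mix}
\tn{A(W-J)}\le\sqrt{1-p}\,\tn A\qquad\text{whenever $A$ is a function of $(\tau,X,\xi)$.}
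\end{equation}

We split the stochastic gradients once, as $\partial F(X,\xi)=B+N+\Delta$, where
\[
B=\partial f(\bar X),\qquad N=\partial F(\bar X,\xi)-\partial f(\bar X),\qquad\Delta=\partial F(X,\xi)-\partial F(\bar X,\xi).
\]
Given $(\tau,X)$, the columns of $N$ are independent and have mean zero. Define the numbers
\[
\cE=\E e(\bar x),\qquad r=\sqrt{2L\cE},\qquad\delta=\tn{X-\bar X},\qquad\beta=\tn{B(W-J)},\qquad\nu=\tn N .
\]

\begin{lemma}\label{lem:sizes}
We have $\tn\Delta\le L\delta$, $\ \tn{\nabla f(\bar x)}\le r$, $\ \beta\le z+r$ and $\nu\le s+r$.
\end{lemma}

\begin{proof}
Assumptions~\ref{a:smooth}, \ref{a:rel} and~\ref{a:var} give $\tn\Delta\le L\delta$, $\beta\le\zeta'$ and $\nu\le\sigma$. This settles the non-convex case, where $\tn{\nabla f(\bar x)}=r$, and the last claim when $s=\sigma$.

In the convex cases, apply \eqref{eq:coco} at $(\bar x,x^\star)$ to $f$, to the $f_i$ and, if they are convex, to the $F_i(\cdot,\xi_i)$. Average over $i$ and take expectations. The linear terms vanish because $\nabla f(x^\star)=0$. We find, respectively, that
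\[
\nabla f(\bar x),\qquad\partial f(\bar X)-\partial f(X_\star),\qquad\partial F(\bar X,\xi)-\partial F(X_\star,\xi)
\]
have norm at most $r$. Multiplying the second by $W-J$ does not increase its norm, by \eqref{eq:mix}. Subtracting from the third its conditional mean given $(\tau,X)$ does not increase its norm either. The triangle inequality now gives $\beta\le\zeta'_\star+r$ and $\nu\le\sigma_\star+r$.
\end{proof}

\subsection{Consensus Without Recursion}

\begin{lemma}\label{lem:cons}
We have $\delta\le\frac{4\eta}p(\beta+\nu\sqrt p)$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:shift} to $a_t=\frac1n\|X^{(t)}-\bar X^{(t)}\|_F^2$. The right side is nonnegative because $a_0=0$. Hence $\tn{X^+-\bar X^+}\ge\sqrt{1-\eta\mu}\,\delta\ge(1-\eta L)\delta$. On the other hand, $\bar X(W-J)=0$, so
\[
X^+-\bar X^+=(X-\bar X-\eta N)(W-J)-\eta B(W-J)-\eta\Delta(W-J).
\]
The noise $N$ is conditionally centered, so it is orthogonal to $X-\bar X$ in $L^2$. The triangle inequality and \eqref{eq:mix} give
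\[
(1-\eta L)\delta\le\sqrt{1-p}\,\sqrt{\delta^2+\eta^2\nu^2}+\eta\beta+\eta L\delta .
\]
Multiply by $\delta$. By the AM--GM inequality, $\sqrt{1-p}\,\delta\cdot\sqrt{\delta^2+\eta^2\nu^2}\le(1-\frac p2)\delta^2+\frac12\eta^2\nu^2$. Since $2\eta L\le p/4$, we obtain
\[
\delta^2\le\frac{4\eta\beta}p\,\delta+\frac{2\eta^2\nu^2}p .
\]
For $b,c\ge0$, the inequality $\delta^2\le b\delta+c^2$ implies $\delta\le b+c$. The claim follows.
\end{proof}

\subsection{Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm}]
Mixing preserves averages, so $\bar x^+=\bar x-\eta\bar g$ with $\bar g=\frac1n(B+N+\Delta)\one$. The conditional mean of $\bar g$ given $(\tau,X)$ is the vector $g$ of Lemma~\ref{lem:align}. That lemma, together with \eqref{eq:smooth} for the $1$-smooth function $\phi$, gives
\[
\E\phi(\bar x^+)-(1-\eta\mu)\E\phi(\bar x)\le-\eta\cE+\tfrac{\eta L}2\delta^2+\tfrac{\eta^2}2\tn{\bar g}^2 .
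\]
Apply \eqref{eq:shift} to the left side, use $w_T\ge\eta\mu S$ and $\phi\ge0$, and divide by $\eta$:
\begin{equation}\label{eq:descent}
\cE+\mu\E\phi(\bar x^{(T+1)})\le\frac{\phi(x_0)}{\eta S}+\frac L2\delta^2+\frac\eta2\tn{\bar g}^2 .
\end{equation}
The columns of $N$ are orthogonal in $L^2$, so $\tn{\frac1nN\one}=\nu/\sqrt n$. Also $\tn{\frac1n\Delta\one}\le\tn\Delta$ and $\frac1nB\one=\nabla f(\bar x)$. With $h=z+s\sqrt p$, Lemmas~\ref{lem:sizes} and~\ref{lem:cons} therefore yield
\begin{equation}\label{eq:two}
\tn{\bar g}\le2r+\frac s{\sqrt n}+L\delta,\qquad\delta\le\frac{4\eta}p(h+2r).
\end{equation}
Square these bounds using Cauchy--Schwarz. Since $3\eta L\le1$ and $r^2=2L\cE$,
\[
\frac L2\delta^2+\frac\eta2\tn{\bar g}^2
\le\frac{3\eta s^2}{2n}+L\delta^2+6\eta r^2
\le\frac{3\eta s^2}{2n}+\frac{32L\eta^2h^2}{p^2}+\Bigl(\frac{256\eta^2L^2}{p^2}+12\eta L\Bigr)\cE .
\]
The coefficient of $\cE$ is at most $0.16+0.3<\frac12$. Substituting in \eqref{eq:descent} proves, in all three cases,
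\begin{equation}\label{eq:main}
\cE+2\mu\E\phi(\bar x^{(T+1)})\le\frac{2\phi(x_0)}{\eta S}+\frac{3\eta s^2}n+\frac{64L\eta^2h^2}{p^2}.
\end{equation}

Now choose the stepsize by
\begin{equation}\label{eq:step}
\frac1\eta=\frac{9s^2}{n\eps}+\frac{14\sqrt L\,h}{p\sqrt\eps}+\frac{40L}p .
\end{equation}
Each of the last two terms of \eqref{eq:main} is then at most $\eps/3$. So is the first, once $\eta S\ge6\phi(x_0)/\eps$. If $\mu=0$, then $S=T+1$. If $\mu>0$, then $\eta\mu S=w_T-1\ge\exp(\eta\mu(T+1))-1$. Hence the left side of \eqref{eq:main} is at most $\eps$ whenever
\[
T+1\ge\frac{6\phi(x_0)}{\eta\eps}\quad(\mu=0),\qquad\qquad
T+1\ge\frac1{\eta\mu}\log\Bigl(1+\frac{6\mu\phi(x_0)}\eps\Bigr)\quad(\mu>0).
\]
Recall that $\cE=\sum_t\frac{w_t}S\E e(\bar x^{(t)})$. With $\phi(x_0)=R_0^2/2$, these are the convex and strongly convex claims. With $\phi(x_0)=F_0/L$, and with $\eps/(2L)$ in place of $\eps$ here and in \eqref{eq:step}, the first is the non-convex claim.
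\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

This subsection is not used in the proof of Theorem~\ref{thm}.

\paragraph{(i)}
By smoothness and strong convexity,
\[
\tn{\partial F(\bar X,\xi)-\partial F(X_\star,\xi)}\le L\tn{\bar x-x^\star}\le r\sqrt{L/\mu}.
\]
As in Lemma~\ref{lem:sizes}, this gives $\nu\le\sigma_\star+r\sqrt{L/\mu}$. Keep the first bound of \eqref{eq:two} with $s=\sigma$. By Lemma~\ref{lem:cons}, the second may be replaced by $\delta\le\frac{4\eta}p(h+2Kr)$ with $h=\zeta'_\star+\sigma_\star\sqrt p$. The constant $256$ becomes $256K^2$, so \eqref{eq:main} holds for $\eta\le p/(40KL)$. It remains to replace $40L/p$ by $40KL/p$ in \eqref{eq:step}. \qed

\paragraph{(ii)}
We construct a narrow valley in which the noise pushes the nodes against the walls, and the walls push them away from the optimum.

Let $0<\mu\le1/16$, $\theta=\sqrt\mu$ and $n=\lceil1/\mu\rceil$. Fix a smooth function $\chi\colon\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\frac12,\infty)$. For $x=(u,v)\in\R^2$ and a uniform sign $\xi$, give every node the loss
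\[
F(x,\xi)=f(x)+\xi\chi(u)\sin v,\qquad
f(x)=\tfrac\mu2(u^2+v^2)+\tfrac12(v-\theta u)_+^2+\tfrac12(-v-\theta u)_+^2 .
\]
Take $W=\frac34I+\frac14J$ and $x_0=(1,0)$. Assumptions~\ref{a:smooth}--\ref{a:rel} hold with absolute constants $L\ge2$ and $\sigma$, and with $p=7/16$, $x^\star=0$, $R_0=1$ and $\zeta'=\sigma_\star=0$. For $\eps=\mu/2$, the bound in (i) without $K$ is $\cO(\mu^{-1}\log(1/\mu))$.

Fix any $\eta\le p/L\le\frac12$, and let $m_t=\frac1n\sum_iu_i^{(t)}$. We show that, for every outcome of the signs,
\begin{equation}\label{eq:stuck}
m_t\ge\tfrac34\quad\text{and}\quad\min_iu_i^{(t)}\ge\tfrac12\qquad\text{for all }t\le\mu^{-3/2}/128 .
\end{equation}
Then $\mu\|\bar x^{(t)}-x^\star\|^2\ge\frac9{16}\mu>\eps$ throughout this range, which proves (ii) as $\mu\to0$.

Put $q=1-2\eta\mu\ge\frac{15}{16}$. At a point with $u\ge\frac12$ we have
\[
\partial_uF=\mu u-\theta(|v|-\theta u)_+,\qquad\partial_vF=cv+\xi\cos v\quad\text{for some }c\in[0,2].
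\]
Since $|\cos v|\ge1-|v|$, the local step $(u',v')=x-\eta\nabla F(x,\xi)$ satisfies
\[
u'\ge qu+\eta\theta|v|,\qquad|v'|\ge\eta|\cos v|-|v|\ge\eta-2|v| .
\]
Mixing preserves the mean of the $u_i'$. It retains at least half the mean of the $|v_i'|$, because $|\frac34v_i'+\frac14\bar v'|\ge\frac34|v_i'|-\frac14|\bar v'|$. So with $b_k=\frac1n\sum_i|v_i^{(k)}|$, at every time $k$ at which $\min_iu_i^{(k)}\ge\frac12$,
\begin{equation}\label{eq:valley}
m_{k+1}\ge qm_k+\eta\theta b_k,\qquad b_k+b_{k+1}\ge\eta/2 .
\end{equation}

Claim \eqref{eq:stuck} holds at time $0$. Suppose it holds up to time $t$, where $t+1\le\theta^{-3}/128$. If $\eta\le16\theta$, then \eqref{eq:valley} gives $m_{t+1}\ge q^{t+1}\ge1-32\theta^3(t+1)\ge\frac34$. If $\eta>16\theta$, then for $0\le k\le t-1$ it gives
\[
m_{k+2}\ge q^2m_k+q\eta\theta(b_k+b_{k+1})\ge q^2m_k+4\eta\mu\ge q^2m_k+1-q^2 .
\]
So up to time $t+1$ we have $m_k\ge1$ for even $k$ and $m_k\ge q$ for odd $k$. In both cases $m_{t+1}\ge\frac34$. Finally,
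\[
u_i^{(t+1)}=\tfrac34u_i'+\tfrac14m_{t+1}\ge\tfrac38q+\tfrac3{16}\ge\tfrac12 ,
\]
which completes the induction. \qed

\end{document}
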